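# Differential Privacy on Dynamic Data via Capped Copies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qiu and Yi showed that any differentially private mechanism for linear queries on a static dataset can be made to support insertions and deletions, with an error governed by the current size of the dataset. Their proof builds an online interval tree and runs a restarting deletion-only mechanism at each node. We give a simpler proof. For every power of two, we keep a copy of the dataset that is frozen whenever the dataset is larger than that number, and we run the ordinary binary tree mechanism on the net changes of each copy. This recovers their theorem in full, for infinite streams and for both pure and approximate privacy, with a slightly better bound.

**Keywords:** Differential privacy · Continual observation · Linear query

## 1 Introduction

### 1.1 Differential Privacy for Static Data

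We regard a dataset over a domain $\mathcal X$ as a vector of multiplicities $D\in\mathbb N^{\mathcal X}$ of finite size $|D|=\sum_xD(x)$, and we identify an item with its unit vector. Sums, differences, minima and positive parts $(\cdot)_+$ are coordinatewise. Neighboring datasets differ by one item.

**Definition 1** (Differential Privacy [5]). A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(D)\in S]\le e^\varepsilon\Pr[\mathcal M(D')\in S]+\delta$ for all neighboring inputs $D,D'$ and all events $S$.

Each $f:\mathcal X\to[0,1]$ defines a *linear query* $f(D)=\sum_xD(x)f(x)$. Fix a class $\mathcal Q$ of such queries and a static mechanism $\mathcal M$ whose output gives an estimate $\mathcal M_f(D)$ for every $f\in\mathcal Q$. Following [1], we describe its accuracy by *error functions* $\alpha^{(k)}$. For any list of at most $k$ datasets $D^{(i)}$ of total size at most $n$, independent $(\varepsilon,\delta)$-DP runs of $\mathcal M$ satisfy

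$$\Pr\Big[\max_{f\in\mathcal Q}\Big|\sum_i\big(\mathcal M_f(D^{(i)})-f(D^{(i)})\big)\Big|>\alpha^{(k)}(\varepsilon,\delta,\beta,n)\Big]\le\beta. \tag{1}$$

We write $\alpha=\alpha^{(1)}$ and keep the conventions used in [1]. That is, $\varepsilon=O(1)$, the error functions are monotone in their parameters, and a constant factor in a parameter changes them by at most a constant factor. Logarithms in asymptotic bounds are taken to be at least 1.

We call the error functions *per-dataset* if (1) remains true when $n$ bounds each $|D^{(i)}|$ rather than their sum. Every mechanism has such functions, namely the union bound $k\,\alpha(\varepsilon,\delta,\beta/k,n)$. All the error functions derived in [1, Appendix A.2] are of this kind. Our main result does not assume this property, but improves when it holds.

### 1.2 Differential Privacy for Fully-Dynamic Streams

A stream, fixed in advance and possibly infinite, acts on an initially empty dataset. Each time step inserts an item, deletes an item that is present, or does nothing. Let $D_t$ be the dataset after step $t$, let $n_t=|D_t|$, and let $N_t$ count the updates so far. Two streams are neighbors if they agree except at one step, where one of them does nothing. Thus $D'_t-D_t$ is zero before that step and equals a fixed $\pm x$ from then on. A dynamic mechanism must answer $\mathcal Q$ on $D_t$ at every time $t$, and its whole transcript must be DP.

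The main theorem of Qiu and Yi [1, Theorem 11] (see also [2]) gives an $(\varepsilon,\delta)$-DP mechanism whose error at any time $t$ is, with probability $1-\beta$,

$$O\Big(\alpha^{(\log^2m_t)}\Big(\frac{\varepsilon}{\log^5m_t},\frac{\delta}{\log^5m_t},\beta,\;n_t+\frac1\varepsilon\log^{1.5}m_t\log\frac{\log m_t}{\beta}\Big)+\frac1\varepsilon\log\frac t\beta\Big), \tag{2}$$

where $m_t=N_t+\log\log t$. The difficulty is to have $n_t$, rather than $N_t$, as the size argument. Their proof pairs deletions with insertions and stores the pairs in an online interval tree. Each node combines four mechanisms and restarts them when about half of its items are gone.

The simplest account we know is that of Cohen et al. [3, Appendix A]. It treats a finite horizon $T$ and private multiplicative weights (PMW) [9], with queries arriving online. It keeps the same design: $T$ deletion-only collections, each with its own counter, epochs, snapshots and deletion trees. Andersson et al. [4] also reduce to deletion-only streams, for clustering.

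Our observation is that the dependence on $n_t$ does not require such a reduction. The net change between two small datasets is small, whatever happened between them. So it suffices to skip the periods in which the dataset is large. For a finite horizon, this takes one counter and $\log T$ ordinary binary trees (Section 3). Deletions are never paired with insertions, and there are no restarts to count. Section 4 derives (2), with $m_t$ replaced by $N_t$ and with size argument exactly $n_t$. Table 1 compares the results.

| | Static mechanism | Runs per answer | Budget divided by | Stream model |
|---|---|---|---|---|
| [3] | PMW | $\log^2T$ | $\log^3T$ | Finite |
| Theorem 5 | Any | $\log T$ | $\log^2T$ | Finite |
| [1] | Any | $\log^2m_t$ | $\log^5m_t$ | Infinite |
| Theorem 9(a) | Any | $\log^2N_t$ | $\log^5N_t$ | Infinite |
| Theorem 9(b) | Any, per-dataset $\alpha^{(k)}$ | $\log N_t$ | $\log^3N_t$ | Infinite |

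*Table 1: Parameters of the error bounds, up to constant factors.*

Several ingredients come from earlier work. The binary tree mechanism is from [6, 7], and applying it to differences is standard (see, e.g., [11]). Private partitioning is from [8], and was extended to infinite streams in [1]. Comparing a noisy size with powers of two, and answering 0 when it is small, both appear in [3]. The running minima of Section 4.2 are a closed form, for multisets, of the decomposition in [1]. We need them only for error functions that are not per-dataset. To our knowledge, the capped copies are new. The only privacy results we use without proof are sequential composition, group privacy, and the privacy of one run of the sparse vector technique.

## 2 Existing Tools

From now on $0<\varepsilon\le1$, $0\le\delta\le1$ and $0<\beta\le1/4$. This loses only constant factors.

### 2.1 DP Composition and Noisy Counts

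Given two inputs, we say that a release has *cost* $w$ if its two output distributions satisfy the inequality of Definition 1, in both directions, with parameters $(w\varepsilon,w\delta)$. A run on identical data has cost 0. To run a static mechanism *at cost* $w$ is to run it with budget $(w\varepsilon,w\delta)$.

**Theorem 2** (Sequential Composition [5, Theorem B.1]). Consider a release made in stages with independent randomness. If stage $i$ has cost $w_i$ for every fixed value of the earlier outputs, then the whole release has cost $\sum_iw_i$.

Since the stream is fixed in advance, the stages need not be listed in chronological order.

To treat all $\delta$ at once, we count with truncated Laplace noise [10]. Put

$$R=\ln(1+\varepsilon/\delta),\qquad \Lambda=\min\{R,\ln(1/\beta)\}\ge\varepsilon/2,$$

with $R=\infty$ if $\delta=0$. Let $Z$ be $\operatorname{Lap}(1)$ conditioned on $|Z|\le R$, so that $\mathbb E\,e^{|Z|/2}\le2$.

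For $w\le1$, the *noisy count* $|D|+Z/(w\varepsilon)$ has cost $w$ on neighboring datasets. Indeed, the two densities are within a factor $e^{w\varepsilon}$ wherever both are positive, and the remaining mass is at most $\frac{e^{w\varepsilon}-1}{2(e^R-1)}\le w\delta$.

### 2.2 The Binary Tree on Net Changes

Fix an integer $L\ge1$. A *sequence* is a list of datasets $X=(X_0,X_1,\dots)$, revealed one at a time, with $X_0=\emptyset$ and all indices below $2^L$. Two sequences are *adjacent* if $X'_j-X_j$ equals a fixed $\pm x$ on an interval of indices, possibly empty, and is zero elsewhere.

For $j\ge1$, let $p(j)$ be $j$ with its lowest nonzero bit cleared, and put

$$A_j=(X_j-X_{p(j)})_+,\qquad B_j=(X_{p(j)}-X_j)_+.$$

At step $j$, the *tree mechanism* runs a static mechanism once on $A_j$ and once on $B_j$. Let $P(j)$ consist of the nonzero indices among $j,p(j),p(p(j)),\dots$. Then $|P(j)|\le L$ and

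$$X_j=\sum_{i\in P(j)}A_i-\sum_{i\in P(j)}B_i. \tag{3}$$

A query on $X_j$ is answered by the corresponding signed sum of released estimates.

**Lemma 3.** If every run is made at cost $w$, then the tree mechanism has cost $2Lw$ on adjacent sequences.

*Proof.* Let the sequences differ on $[a,b)$. The vector $X_j-X_{p(j)}$ changes only if the range $(p(j),j]$ contains exactly one of $a$ and $b$. In that case one of $A_j,B_j$ changes by one item and the other is unchanged. The ranges have $L$ possible lengths, and ranges of equal length are disjoint. So at most $2L$ runs are affected. ∎

## 3 New Algorithm for Finite Streams

The terms of (3) can be much larger than $X_j$, because earlier datasets may have been large. Algorithm 1 therefore runs the tree on *capped copies* $H^1,\dots,H^L$ of the sequence, where $H^k$ never grows much beyond $2^k$.

> **Algorithm 1: Capped Copies**
>
> **Input:** a sequence $X$ and a parameter $0<w\le1$. Put $\gamma=6L^2\Lambda/(w\varepsilon)\ge1$.
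>
> 1. Run the tree mechanism on $X$ with the noisy count, at cost $w/L$ per run. This *counter* gives an estimate $\tilde n_j$ of $|X_j|$.
> 2. For $k=1,\dots,L$, start from $H^k_0=\emptyset$. At step $j$, if $\tilde n_j\le2^k+\gamma$, *refresh* the copy by setting $H^k_j=X_j$. Otherwise set $H^k_j=H^k_{j-1}$.
> 3. Run the tree mechanism on each $H^k$ with $\mathcal M$, at cost $w/L^2$ per run.
> 4. At step $j$, answer from the tree of the least $k$ whose copy was just refreshed. Answer 0 if there is none.

Call the counter *accurate* if $\big|\tilde n_j-|X_j|\big|\le\gamma$ for all $j$.

**Lemma 4.** Algorithm 1 has cost $4w$ on adjacent sequences, and its counter is accurate with probability at least $1-\beta/L$. If the counter is accurate and $|X_j|\le2^L$, then the copy used at step $j$ has $H^k_j=X_j$, and every $A_i$ and $B_i$ in its tree has size at most $2|X_j|+4\gamma$.

*Proof.* **Privacy.** The counter has cost $2w$ by Lemma 3. Fix its outputs. Then $H^k_j=X_{\sigma(j)}$, where $\sigma(j)$ is the last refresh of copy $k$ up to step $j$, or 0 if there is none. The map $\sigma$ is the same for both inputs. It is nondecreasing, so the preimage of an interval is an interval. Hence the two versions of $H^k$ are adjacent, and each of the $L$ trees has cost $2w/L$.

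**Accuracy.** The error of $\tilde n_j$ is $L/(w\varepsilon)$ times a signed sum of at most $2L$ independent copies of $Z$. We need this sum to be at most $6L\Lambda$ in absolute value. If $\Lambda=R$, that always holds. Otherwise, Markov's inequality applied to $\exp(\sum|Z|/2)$ bounds the failure probability by $4^L\beta^{3L}$. A union bound over $j$ gives $(8\beta^3)^L\le(\beta/2)^L\le\beta/L$.

An accurate counter refreshes, at step $j$, every copy with $2^k\ge|X_j|$. So some copy is refreshed, and the least one has $2^k\le2|X_j|+2$. Every dataset ever stored in that copy has size at most $2^k+2\gamma\le2|X_j|+4\gamma$. Each $A_i$ and $B_i$ is contained in such a dataset. ∎

For a stream of length $T$, take $L=\lceil\log_2(T+1)\rceil$, $X_t=D_t$ and $w=1/4$. Condition on the counter and take a union bound over the at most $2L$ runs in (3). This gives the following.

**Theorem 5.** For fully-dynamic streams of length $T$, there is an $(\varepsilon,\delta)$-DP mechanism whose error at any time $t$ is, with probability $1-\beta$,

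$$O\Big(\log T\cdot\alpha\Big(\frac{\varepsilon}{\log^2T},\frac{\delta}{\log^2T},\frac{\beta}{\log T},\;n_t+\frac{\log^2T}{\varepsilon}\log\frac1\beta\Big)\Big).$$

With PMW, this already gives the rates $\tilde O(n_t^{1/2})$ for $\delta>0$ and $\tilde O(n_t^{2/3})$ for $\delta=0$.

## 4 Infinite Streams

Three short lemmas bring Theorem 5 to the form (2). The first replaces the horizon by the number of updates. The second bounds the total size of the datasets in an answer. The third removes the additive term from the size argument.

### 4.1 Private Partitioning

We use the partitioning of [8] with a threshold that grows with time. Put $\theta_t=\frac4\varepsilon\ln\frac{4t^2}{\beta}>1$, and draw independent $U_t\sim\operatorname{Lap}(2/\varepsilon)$ and $V_t\sim\operatorname{Lap}(4/\varepsilon)$ for $t\ge1$. Start with the checkpoint $t_0=0$. If $s$ is the last checkpoint before $t$, declare $t$ a *checkpoint* when

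$$N_t-N_s-3\theta_t+V_t\ge U_{s+1}.$$

Denote the checkpoints by $t_0<t_1<\cdots$.

**Lemma 6.** The checkpoints are $\varepsilon$-DP. With probability at least $1-\beta$, the following holds for all $t$, where $t_j$ is the last checkpoint up to time $t$:

$$N_t-N_{t_j}\le5\theta_t,\qquad\text{and, if } j\ge1,\quad \max\{j,\theta_{t_j}\}\le N_{t_j}\le6j\,\theta_{t_j}.$$

*Proof.* **Privacy.** The search for the next checkpoint is one run of the sparse vector technique on queries of sensitivity 1, which is $\varepsilon$-DP [5, Theorem 3.23]. Up to any finite time, the probability of a given list of checkpoints is a product with one factor for each segment $(t_{i-1},t_i]$ and one for the unfinished segment. Each factor is the probability of an outcome of one such run, and depends only on the updates in its segment. On neighboring streams only one factor changes, by a ratio of at most $e^\varepsilon$.

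**Accuracy.** We have $|U_t|,|V_t|\le\theta_t$ for all $t$, except with probability at most $\sum_t\beta/(2t^2)<\beta$. On this event, $N_t-N_s\ge\theta_t$ when $t$ is declared a checkpoint, and $N_t-N_s<5\theta_t$ when it is not. So the $i$-th segment contains between $\theta_{t_i}$ and $5\theta_{t_i}+1$ updates. Summing over $i\le j$ finishes the proof. ∎

### 4.2 Bounding the Total Size

Lemma 4 bounds each dataset in an answer, which is all that per-dataset error functions need. For general error functions, we apply the same algorithm to summands of $X$ on which (3) has only one positive term.

For $0\le\ell\le L$, cut the indices $0,1,2,\dots$ into consecutive *$\ell$-blocks* of length $2^\ell$. Let $W^\ell_j$ be the minimum of $X_i$ over the indices $i\le j$ in the $\ell$-block of $j$. Then $X=W^0\ge W^1\ge\dots\ge W^L=\emptyset$. Hence $X$ is the sum of the $L$ *layers*

$$Y^\ell=W^\ell-W^{\ell+1},\qquad 0\le\ell<L,$$

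each of which is a sequence computable online.

**Lemma 7.**

1. If $X'_j=X_j+x\cdot\mathbf 1[j\ge u]$ for all $j$, then corresponding layers of $X$ and $X'$ are adjacent.
2. Suppose Algorithm 1 runs on $Y^\ell$ with an accurate counter, and $|Y^\ell_j|\le2^L$. Then the tree used at step $j$ satisfies $\sum_{i\in P(j)}|B_i|\le\sum_{i\in P(j)}|A_i|\le2|Y^\ell_j|+4\gamma$.

*Proof.* (1) The dataset $W^\ell_j$ is unchanged for $j<u$, and gains $x$ on blocks that start at or after $u$. For any other $j$, its $x$-coordinate changes from $\min(c,d_j)$ to $\min(c,d_j+1)$. Here $c$ is the minimum of $X_i(x)$ over the part of the block before $u$, and $d_j=\min_{u\le i\le j}X_i(x)$. The gain is $\mathbf 1[d_j<c]$, which is nondecreasing in $j$. Thus each $W^\ell$ gains $x$ on a suffix of the indices. The difference of two suffix indicators is, up to sign, the indicator of an interval.

(2) Call an $\ell$-block even or odd according to bit $\ell$ of its indices. On an even block, $W^{\ell+1}=W^\ell$, so $Y^\ell$ is empty. On an odd block, $Y^\ell_j=(W^\ell_j-C)_+$, where $C$ is the minimum of $X$ over the preceding block, so $Y^\ell$ is nonincreasing there.

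An accurate counter refreshes all copies whenever the input is empty. So every copy is empty on even blocks. On an odd block, it is empty until its first refresh and nonincreasing afterwards.

The indices in $P(j)$ arise by clearing low bits of $j$, so those in an odd block lie in the block of $j$. Read along $P(j)$ in increasing order, the copy is therefore first empty and then nonincreasing. Hence at most one $A_i$ is nonempty, and Lemma 4 bounds its size. The bound on the $B_i$ follows from (3). ∎

### 4.3 Small Datasets

On a dataset too small for our counters to measure, the answer 0 is as good as that of $\mathcal M$, up to a factor of 2. This is a standard group privacy argument [12].

**Lemma 8.** If $|D|\le\Lambda/(4w\varepsilon)$, then $f(D)\le2\alpha(w\varepsilon,w\delta,\beta,|D|)$ for all $f\in\mathcal Q$.

*Proof.* Run $\mathcal M$ at cost $w$ and put $a=\alpha(w\varepsilon,w\delta,\beta,|D|)$. Let $S$ be the event that the estimate for $f$ is more than $a$ away from $f(D)$. Applying Definition 1 a total of $|D|$ times gives

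$$\Pr[\mathcal M(\emptyset)\in S]\le e^{\Lambda/4}\beta+\frac{e^{\Lambda/4}-1}{e^{w\varepsilon}-1}\,w\delta\le\beta^{3/4}+\frac14<1-\beta.$$

For $\delta>0$, the middle step uses $e^{\Lambda/4}\le(1+\varepsilon/\delta)^{1/4}\le1+\varepsilon/(4\delta)$. We also have $|\mathcal M_f(\emptyset)|\le a$ with probability at least $1-\beta$. So some number is within $a$ of both $0$ and $f(D)$. ∎

### 4.4 Putting it Together

Algorithm 2 handles the unknown horizon by repeated squaring. In general it uses the $r=L$ layers of Section 4.2. For per-dataset error functions it may instead use $r=1$ layer, namely $X$ itself. The analysis covers both choices.

> **Algorithm 2: Infinite Fully-Dynamic Streams**
>
> 1. Release the checkpoints, and let $X_j=D_{t_j}$.
> 2. For $L=2,4,8,\dots$, *instance $L$* runs Algorithm 1 with $w=1/(rL)$ on each of the $r$ layers of $(X_j)_{j<2^L}$. An instance starts when it is first consulted, and catches up on the stored $X_j$.
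> 3. At time $t$, let $t_j$ be the last checkpoint. If $j=0$, answer 0. Otherwise consult the least instance $L$ with $2^L\ge6j\,\theta_{t_j}$.
> 4. Let $\tilde n$ be the sum of its $r$ counters at step $j$. Put $\Gamma=r\gamma=6r^2L^3\Lambda/\varepsilon$ and $E=\Gamma+5\theta_t$. If $\tilde n>2E$, return the sum of its $r$ answers at step $j$. Otherwise answer 0.

**Privacy.** The checkpoints have cost 1. Once they are fixed, neighboring streams give sequences that differ by one item on a suffix. Their layers are adjacent, by Lemma 7(1) when $r=L$. By Lemma 4, instance $L$ has cost $4rw=4/L$. The total cost is at most $1+\sum_L4/L=5$.

**Accuracy.** Fix $t$, and condition on checkpoints that satisfy Lemma 6. If $j=0$, the error is at most $N_t\le5\theta_t$. Otherwise $j<2^L$ and $|X_j|\le N_{t_j}\le2^L$. Moreover $6j\,\theta_{t_j}\le6N_t^2$, so $L=O(\log N_t)$.

Condition also on the $r$ counters of instance $L$, which are all accurate except with probability $\beta$. At most $5\theta_t$ updates separate $D_t$ from $X_j$, so $|\tilde n-n_t|\le E$. The inputs of the runs of $\mathcal M$ in this instance are now fixed, and the runs are independent.

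*Case 1: $\tilde n>2E$.* Then $n_t>E$. The answer estimates $f(X_j)$ by adding at most $rL$ runs and subtracting at most $rL$ runs, each made at cost $1/(rL^3)$. We can apply (1) to each of these two groups with size argument

$$2|X_j|+4\Gamma\le2n_t+4E\le6n_t.$$

For $r=L$ this bounds the total size of the group, by summing Lemma 7(2) over the layers. For $r=1$ it bounds each dataset, by Lemma 4. So, except with probability $2\beta$, the error is at most

$$2\alpha^{(rL)}\Big(\frac{\varepsilon}{rL^3},\frac{\delta}{rL^3},\beta,6n_t\Big)+5\theta_t.$$

*Case 2: $\tilde n\le2E$.* Then $n_t\le3\Gamma+15\theta_t$. Removing at most $15\theta_t+1$ items from $D_t$ leaves a dataset of size at most $3\Gamma$. Lemma 8 applies to it with cost $1/(72r^2L^3)$. So the answer 0 has error

$$f(D_t)\le2\alpha\Big(\frac{\varepsilon}{72r^2L^3},\frac{\delta}{72r^2L^3},\beta,n_t\Big)+15\theta_t+1.$$

In both cases the error is $O\big(\alpha^{(rL)}\big(\tfrac{\varepsilon}{r^2L^3},\tfrac{\delta}{r^2L^3},\beta,n_t\big)+\theta_t\big)$, and the total failure probability is at most $4\beta$. Running Algorithm 2 with $(\varepsilon/5,\delta/5,\beta/4)$ proves our main theorem, with $r=L$ for part (a) and $r=1$ for part (b).

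**Theorem 9.** Let $\mathcal M$ be a static DP mechanism for a class $\mathcal Q$ of linear queries, with error functions $\alpha^{(k)}$.

(a) There is an $(\varepsilon,\delta)$-DP mechanism for infinite fully-dynamic streams that, at any time $t$ and with probability at least $1-\beta$, answers all of $\mathcal Q$ on $D_t$ with error

$$O\Big(\alpha^{(\log^2N_t)}\Big(\frac{\varepsilon}{\log^5N_t},\frac{\delta}{\log^5N_t},\beta,n_t\Big)+\frac1\varepsilon\log\frac t\beta\Big).$$

(b) If the error functions are per-dataset, then $\log^2N_t$ and $\log^5N_t$ can be replaced by $\log N_t$ and $\log^3N_t$, respectively.

Since $N_t\le m_t$ and the error functions are monotone, part (a) implies the bound (2) of Qiu and Yi.

## References

[1] Y. Qiu and K. Yi. Differential privacy on dynamic data. arXiv:2209.01387, 2022.

[2] Y. Qiu and K. Yi. Differential privacy on fully dynamic streams. In *NeurIPS*, 2025.

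[3] E. Cohen, T. Dick, H. Kaplan, R. Kohen, A. Kulesza, K. Nissim, and U. Stemmer. Continual differential privacy versus retroactivity. arXiv:2611.39725, 2026.

[4] J. D. Andersson, B. Aryanfard, A. Chaturvedi, and M. Henzinger. Differentially private fully-dynamic $(k,z)$-clustering with near-optimal additive error. arXiv:2612.43976.

[5] C. Dwork and A. Roth. The algorithmic foundations of differential privacy. *Found. Trends Theor. Comput. Sci.*, 9(3–4):211–407, 2014.

[6] C. Dwork, M. Naor, T. Pitassi, and G. N. Rothblum. Differential privacy under continual observation. In *STOC*, 2010.

[7] T.-H. H. Chan, E. Shi, and D. Song. Private and continual release of statistics. In *ICALP*, 2010.

[8] C. Dwork, M. Naor, O. Reingold, and G. N. Rothblum. Pure differential privacy for rectangle queries via private partitions. In *ASIACRYPT*, 2015.

[9] M. Hardt and G. N. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. In *FOCS*, 2010.

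[10] Q. Geng, W. Ding, R. Guo, and S. Kumar. Tight analysis of privacy and utility tradeoff in approximate differential privacy. In *AISTATS*, 2020.

[11] H. Fichtenberger, M. Henzinger, and L. Ost. Differentially private algorithms for graphs under continual observation. In *ESA*, 2021.

[12] S. Vadhan. The complexity of differential privacy. In *Tutorials on the Foundations of Cryptography*, pages 347–450. Springer, 2017.
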